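# How Many Steps Does an Irreversible Conversion Need?

Claude

*Autonomous unpublished manuscript*

We consider an environment of fixed size whose parts can be moved *irreversibly* through a finite, partially ordered set of uses, starting from a single original use. The benefits of the uses are perfect substitutes, and the planner has constant relative risk aversion $R>0$. We ask what fraction of certainty-equivalent consumption is lost if the expected number of conversion dates may not exceed $N$. In the worst case over all benefit processes, the answer is $\min\{1,\Phi/N+n^2/N^2\}$, up to factors that depend only on $R$. Here $n$ is the number of terminal uses, and $\Phi$ is an explicit index that vanishes exactly when no converted land can be converted again. With one alternative use, the worst-case loss is asymptotic to $\pi^2R/(24N^2)$. Journal of Economic Literature Classification Numbers: C61, D81, Q24.

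## 1. INTRODUCTION

Scheinkman and Zariphopoulou [12] study a many-period version of the preservation problem of Arrow and Fisher [1] and Henry [7]. With log-linear benefits, their risk-neutral planner converts the whole environment at once. Their risk-averse planner follows an exercise boundary and converts on infinitely many dates. Actual land use plans are revised only occasionally. In this paper we ask how many dates are needed to obtain nearly all the value of gradual conversion.

We keep the fixed size, the perfect substitution and the constant relative risk aversion $R$ of [12, Section 4]. We allow arbitrary benefit processes and any finite partial order of uses. For instance, forest may become farmland or city, and farmland may become city. All land starts in the original use. Every other use is either *terminal*, if it cannot be converted further, or *intermediate*.

Let $L_N$ be the largest proportional loss of certainty-equivalent consumption, over all benefit processes, caused by limiting the expected number of conversion dates to $N$. Theorem 2.1 states that

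$$L_N\asymp\min\Big\{1,\ \frac{\Phi}{N}+\frac{n^2}{N^2}\Big\},$$

with constants that depend only on $R$. Here $n$ is the number of terminal uses. With $m$ intermediate uses, the index $\Phi$ ranges from $m$, when none can be converted into another, to $m^2$, when they form a succession. To guarantee a small loss $\varepsilon$, an expected number of dates of order $\Phi/\varepsilon+n/\sqrt\varepsilon$ is thus necessary and sufficient.

In particular, if forest can become farmland or city and both choices are final, the worst-case loss is of order $1/N^2$. Allowing farmland to become city raises it to order $1/N$. The area in a terminal use only grows, so it can be rounded almost without bias at a second-order cost. An intermediate use can instead be a thin belt through which most of the environment passes, filling and emptying many times.

For the two uses of [12] we also find the exact constant: $N^2L_N\to\pi^2R/24$ (Theorem 5.1). In that case, and whenever $n\le\Phi$, our results also hold when the limit $N$ is imposed on every path.

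The closest economic literature compares lumpy and stepwise investment (Kort, Murto and Pawlina [11]; Chronopoulos, Hagspiel and Fleten [2]) or obtains discrete adjustments from costs of acting (Grasselli and Henderson [5]; Federico, Rosestolato and Tacconi [3]). These papers solve diffusion models with one direction of adjustment. We know of no earlier rate that is uniform over benefit processes or that covers several ordered uses.

Some of our tools come from elsewhere. Reducing the number of switches by coupling successive random decisions is an idea from online learning [4, 8, 13]. The additional task here is to find distributions whose couplings never reverse a conversion. The index $\Phi$ is a maximum over a polytope of the kind studied by Stanley [15]. With two uses we reduce the problem to scalar quantization, where the lattice estimates are classical [6]. For logarithmic utility this is a binary channel degrading problem, whose order $N^{-2}$ is known [9].

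## 2. THE MODEL

The uses form a finite partially ordered set $(\mathcal P,\preceq)$ with a least element $0$ and at least one other element. The $n$ maximal elements are the terminal uses. The other nonzero elements form the set $\mathcal I$ of intermediate uses, and $m=|\mathcal I|$.

An *allocation* is a probability vector $\theta=(\theta^i)_{i\in\mathcal P}$. We write $e_i$ for the unit vectors and $|x|=\sum_i|x^i|$. A *transfer* moves some land from a use $i$ to a use $j\succ i$. We write $\theta\preceq\theta'$ if finitely many transfers lead from $\theta$ to $\theta'$. Equivalently, some non-negative matrix $(x_{ij})_{i\preceq j}$ has row sums $\theta$ and column sums $\theta'$, so this relation is closed.

Fix a filtered probability space satisfying the usual conditions. A *policy* is an adapted, right-continuous process of allocations with $\theta_s\preceq\theta_t$ for $s\le t$. Before time zero the allocation is $e_0$. Let $\#\theta$ be the number of dates, including time zero, at which the allocation changes. It is infinite unless the path has finitely many steps. Any number of transfers may take place on one date.

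Let $R>0$, $p=1-R$ and $u(z)=(z^p-1)/p$, with $u=\log$ if $p=0$. For a non-negative random variable $Z$, let $\langle Z\rangle_p=u^{-1}(Eu(Z))$ be its power mean. Power means increase with their order, and they are superadditive for orders at most one.

Given a discount rate $\beta>0$, let $\nu=P\otimes\beta e^{-\beta t}dt$. The per unit benefits form a progressively measurable process $X_t\in\mathbb R_+^{\mathcal P}$. We assume only that $|X|>0$ and that $u(|X|)$ is $\nu$-integrable. The certainty-equivalent consumption $W(\theta)$ of a policy is defined by

$$u(W(\theta))=E\int_0^\infty\beta e^{-\beta t}u(\theta_t\cdot X_t)\,dt.$$

For an integer $N\ge1$ set

$$V=\sup_\theta W(\theta),\qquad V_N=\sup_{E\#\theta\le N}W(\theta),\qquad L_N=\sup\Big(1-\frac{V_N}{V}\Big).$$

The last supremum is over all filtered spaces and benefit processes. Our assumptions give $0<V<\infty$.

A *chain* is a nonempty, totally ordered set of uses. For nonempty $A\subset\mathcal P\setminus\{0\}$ define

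$$\Phi(A)=\max\Big\{\Big(\sum_{i\in A}\sqrt{f_i}\Big)^2:\ f\in\operatorname{conv}\{\mathbf 1_\gamma:\gamma\subset A\text{ a chain}\}\Big\}.\tag{1}$$

Put $\Phi(\emptyset)=0$ and $\Phi=\Phi(\mathcal I)$. One can read $f_i$ as the fraction of the environment that ever passes through use $i$.

*Remark 2.1.* Since $f_i\equiv1/m$ is feasible and $f_i\le1$ always, we have $m\le\Phi\le m^2$. Suppose that the intermediate uses form successive stages with $m_1,\dots,m_h$ mutually incomparable alternatives, each convertible into all uses of later stages. Then $\Phi=(\sqrt{m_1}+\dots+\sqrt{m_h})^2$.

**THEOREM 2.1.** *For each $R>0$ there are constants $c_R,C_R>0$ such that, for every $\mathcal P$ as above and every $N\ge1$,*

$$c_R\min\Big\{1,\frac\Phi N+\frac{n^2}{N^2}\Big\}\le L_N\le C_R\min\Big\{1,\frac\Phi N+\frac{n^2}{N^2}\Big\}.$$

We prove the upper bound in Section 3 and the lower bound in Section 4. Both use the following consequence of irreversibility.

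**LEMMA 2.1.** *Let $f$ attain the maximum in (1), and let $r_i=\sqrt{f_i/\Phi(A)}$. Then $r_i>0$, $\sum_{i\in A}r_i=1$, and*

$$\sum_{i\in\gamma}1/r_i\le\Phi(A)\quad\text{for every chain }\gamma\subset A.\tag{2}$$

*If a sequence of transfers brings a total inflow $F_i$ to use $i$, then*

$$\sum_{i\in A}F_i/r_i\le\Phi(A).\tag{3}$$

*Proof:* If $f_i=0$, moving $f$ towards $\mathbf 1_{\{i\}}$ increases $\sum_j\sqrt{f_j}$ at an infinite rate. Hence $f_i>0$. The derivative towards $\mathbf 1_\gamma$ is non-positive, so $\sum_{i\in\gamma}f_i^{-1/2}\le\sum_{i\in A}f_i^{1/2}$. This is (2).

Let $\psi^j$ be the largest value of $\sum_{i\in\gamma}1/r_i$ over chains $\gamma\subset A$ whose elements are all $\preceq j$. Set $\psi^j=0$ if there is no such chain. Then $0\le\psi\cdot\theta\le\Phi(A)$ for every allocation. No transfer lowers $\psi\cdot\theta$, and a transfer of $x$ into $j\in A$ raises it by at least $x/r_j$. This proves (3). ∎

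## 3. POLICIES WITH FEW CONVERSION DATES

A simple way to imitate a policy is to hold a reserve in each use and to act only when some reserve runs out. Let $\Phi^*=\Phi(\mathcal P\setminus\{0\})$. A chain contains at most one terminal use, so $\Phi^*\le(\sqrt\Phi+\sqrt n)^2$.

**PROPOSITION 3.1.** *Let $\delta>\Phi^*/N$. For every policy $\theta$ there is a policy $\Theta$ with $\#\Theta\le N$ on every path and $\Theta^i_t\ge\theta^i_t/(1+\delta)$ for all $i$ and $t$.*

*Proof:* Take $r$ from Lemma 2.1 with $A=\mathcal P\setminus\{0\}$, and set $r_0=0$. Let $\tau_0=0$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\theta^i_t-\theta^i_{\tau_k}\ge\delta r_i$ for some $i\ne0$. By (3), $\tau_k<\infty$ implies $k\delta\le\Phi^*$, and hence $k<N$.

Set $\Theta_t=(\theta_{\tau_k}+\delta r)/(1+\delta)$ on $[\tau_k,\tau_{k+1})$. The required inequality holds by construction for $i\ne0$. It holds for $i=0$ because $\theta^0$ is non-increasing. ∎

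*Remark 3.1.* The loss is therefore at most $\Phi^*/(N+\Phi^*)$, even if we require $\#\theta\le N$ on every path. If $n\le\Phi$, then $\Phi^*\le4\Phi$, so Theorem 2.1 also holds under this stricter constraint.

Reserves give only a first-order bound for terminal uses. To do better, we replace an allocation by a random one close to it. From now on $f$ and $r$ refer to $A=\mathcal I$.

Let $\ell=\lceil R\rceil$, and fix $\kappa>0$ and $\delta\ge0$, with $\delta>0$ if $\mathcal I\neq\emptyset$. For an allocation $\theta$, let $\Pi_\theta$ be the law of $Z=G+H$, where all coordinates of $G$ and $H$ are independent and:

- $G^i$ is gamma distributed with shape $\kappa\theta^i+\ell$ and scale one;
- $H^i$ is exponential with mean $\kappa\delta r_i$ if $i\in\mathcal I$, and $H^i=0$ otherwise.

**LEMMA 3.1.** *If $Z\sim\Pi_\theta$, then $\langle Z^i/|Z|\rangle_p\ge c\,\theta^i$ for every $i$, where*

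$$c=(1+\ell|\mathcal P|/\kappa)^{-1}(1+\ell\delta)^{-1}.$$

*Proof:* Since $-\ell\le p$, it suffices to treat the mean of order $-\ell$. We may assume $\theta^i>0$. We have

$$\frac{Z^i}{|Z|}\ge\frac{G^i}{|G|}\Big(1+\frac{|H|}{|G|}\Big)^{-1}.$$

The two factors are independent, because $G^i/|G|$ is a beta variable independent of $|G|$. Write $\alpha=\kappa\theta^i+\ell$ and $S=\kappa+\ell|\mathcal P|$. Then

$$E\Big(\frac{G^i}{|G|}\Big)^{-\ell}=\prod_{k=1}^\ell\frac{S-k}{\alpha-k}\le\Big(\frac S{\kappa\theta^i}\Big)^\ell,\qquad E|G|^{-\ell}=\prod_{k=1}^\ell\frac1{S-k}\le\kappa^{-\ell}.$$

By Minkowski's inequality, the $L^\ell$ norm of $|H|$ is at most $(\ell!)^{1/\ell}\kappa\delta\le\ell\kappa\delta$. Hence that of $1+|H|/|G|$ is at most $1+\ell\delta$. ∎

The next lemma shows that these laws can be followed by infrequent moves, all in the permitted direction.

**LEMMA 3.2.** *Let $\theta'$ result from $\theta$ by a transfer of $x$ from $i$ to $j$. There is a Markov kernel that takes $Z\sim\Pi_\theta$ to $Z'\sim\Pi_{\theta'}$ such that $Z'-Z$ is a non-negative multiple of $e_j-e_i$. Moreover $P(Z'\ne Z)\le\rho_i+\rho_j$, where*

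$$\rho_k=\frac{x}{\delta r_k}\ \text{ if }k\in\mathcal I,\qquad \rho_k=\sqrt2\,\Big|\sqrt{\kappa\theta'^k+\ell}-\sqrt{\kappa\theta^k+\ell}\Big|\ \text{ otherwise.}$$

*Proof:* Let $g_\alpha$ be the gamma density of shape $\alpha$. If $\alpha'>\alpha$, then $g_{\alpha'}/g_\alpha$ is increasing. After convolution with an exponential of mean $h$, the ratio at $z$ becomes

$$\int_0^zg_{\alpha'}(v)e^{v/h}dv\Big/\int_0^zg_\alpha(v)e^{v/h}dv.$$

This is a weighted average of $g_{\alpha'}/g_\alpha$ over $(0,z)$, so it is also increasing. Let $\varphi_k$ and $\tilde\varphi_k$ be the densities of $Z^k$ under $\Pi_\theta$ and $\Pi_{\theta'}$. It follows that $\tilde\varphi_j/\varphi_j$ increases and $\tilde\varphi_i/\varphi_i$ decreases.

Gamma shapes add, so $s=Z^i+Z^j$ has the same law under both measures. Given $s$, let $\chi$ and $\tilde\chi$ be the two conditional densities of $Z^j$. Their ratio

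$$\frac{\tilde\chi(y)}{\chi(y)}=\frac{\tilde\varphi_j(y)\,\tilde\varphi_i(s-y)}{\varphi_j(y)\,\varphi_i(s-y)}$$

is increasing in $y$. Leave $s$ and the other coordinates unchanged. Keep $y=Z^j$ with probability $\min\{1,\tilde\chi(y)/\chi(y)\}$. Otherwise redraw it from the density proportional to $(\tilde\chi-\chi)^+$.

The resulting vector has law $\Pi_{\theta'}$. A redraw leads from a point where the ratio is below one to a point where it is above one, so it raises $Z^j$. The probability of a redraw is the total variation distance between the two laws of $(Z^i,Z^j)$. This is at most the sum of the distances for the two coordinates, which we now bound.

For an intermediate use, the two laws differ by an independent gamma summand of mean $\kappa x$. Shifting an exponential of mean $h$ by $w$ changes its law by $1-e^{-w/h}\le w/h$ in total variation. With $h=\kappa\delta r_k$ we obtain $\rho_k$.

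For the other uses, note that for $\alpha\ge1$

$$\int|\partial_\alpha g_\alpha|\le\big(\operatorname{Var}_{g_\alpha}\log z\big)^{1/2}=\Big(\sum_{k\ge0}(\alpha+k)^{-2}\Big)^{1/2}\le\sqrt{2/\alpha}.$$

Integrating half of this bound in $\alpha$ gives $\rho_k$. ∎

*Proof of the upper bound in Theorem 2.1:* Set

$$M=N/18,\qquad\delta=\Phi/M,\qquad\kappa=M^2/n,\qquad\varepsilon=\Phi/M+n^2/M^2.$$

Since $L_N\le1$, we may assume $\varepsilon<1/(6\ell)$. Then $M>n\ge1$. As $|\mathcal P|\le2n+\Phi$, the constant of Lemma 3.1 satisfies $1-c\le2\ell\varepsilon$.

By Proposition 3.1 there is a policy $\theta$ with a bounded number of dates and $W(\theta)\ge(1-\ell\varepsilon)V$. Split each jump into transfers in a Borel manner, for example by using the matrix $(x_{ij})$ of least Euclidean norm. Draw $Z_0\sim\Pi_{\theta_0}$, apply Lemma 3.2 at each later transfer, and put $\Theta_t=Z_t/|Z_t|$.

All these draws can be generated from a sequence $\xi$ of uniform variables independent of the model. The sum $|Z_t|$ is constant in time, so each fixed $\xi$ yields a policy $\Theta^\xi$. For each fixed $(\omega,t)$, the law of $Z_t$ is $\Pi_{\theta_t(\omega)}$.

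We first count dates along a fixed path of $\theta$. The outflow from an intermediate use is at most its inflow. By (3), the terms $\rho_k$ with $k\in\mathcal I$ therefore sum to at most $2M$. For the remaining uses $\theta^k$ is monotone, so the terms telescope. Use $0$ contributes at most $\sqrt{2\kappa}$. The terminal uses contribute at most $\sum_k\sqrt{2\kappa\theta^k_\infty}\le\sqrt{2\kappa n}$. Including time zero,

$$E_\xi\#\Theta^\xi\le1+2M+3M\le N/3.\tag{4}$$

We next bound the loss. Lemma 3.1 and superadditivity give

$$E_\xi u(\Theta_t^\xi\cdot X_t/V)\ge u(c\,\theta_t\cdot X_t/V).$$

The integrands are bounded above by the integrable function $u(|X|/V)$, so Fubini's theorem yields

$$E_\xi u(W(\Theta^\xi)/V)\ge u(1-3\ell\varepsilon).$$

Now $1-z\le-u(z)$ for all $z$, and $-u(z)\le2^R(1-z)$ on $[1/2,1]$. Therefore

$$E_\xi\big[1-W(\Theta^\xi)/V\big]\le3\cdot2^R\ell\varepsilon.\tag{5}$$

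The bracket in (5) is non-negative. By (4), (5) and Markov's inequality, some $\xi$ satisfies both $E\#\Theta^\xi\le N$ and $1-W(\Theta^\xi)/V\le9\cdot2^R\ell\varepsilon$. ∎

## 4. BENEFITS THAT REQUIRE MANY DATES

Throughout this section $L=L_N$ and $q=\max\{p,1/2\}<1$. We first show that a small worst-case loss implies the ability to imitate any given sequence of allocations.

Let $\mathcal G_0\subset\dots\subset\mathcal G_J$ be a filtration on a finite probability space. A *plan* is an adapted sequence of allocations $\theta_0\preceq\dots\preceq\theta_J$. A *random plan* is a plan drawn by an independent lottery $\xi$. We write $E_\xi$ for the expectation over the lottery alone.

**LEMMA 4.1.** *Let $\theta$ be a plan, and let $\lambda_k>0$ be constants that sum to one. There are a random plan $\Theta$, with at most $N$ changes in expectation, and $\mathcal G_k$-measurable variables $\varepsilon_k\in[0,1]$ such that*

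$$E_\xi(\Theta_k^i)^q\ge\big((1-\varepsilon_k)\theta_k^i\big)^q\ \text{ for all }i,k,\qquad\sum_k\lambda_kE\varepsilon_k\le L.\tag{6}$$

The proof is in Appendix A. By Jensen's inequality, the $\mathcal G_k$-measurable *surpluses* $b_k^i=E_\xi\Theta^i_k-(1-\varepsilon_k)\theta_k^i$ satisfy

$$b_k^i\ge0,\qquad\sum_ib_k^i=\varepsilon_k.\tag{7}$$

In both constructions below, the next use to expand is chosen at random. By (7), the imitator cannot have prepared for all the possibilities.

### 4.1. Terminal uses

**PROPOSITION 4.1.** *If $K=\lceil4N/n\rceil$, then $L\ge(1-q)/(96K)^2$.*

*Proof:* Let $\theta_0=e_0$ and $d=1/(nK)$. The plan has $K$ rounds of $n$ steps. In each round the terminal uses are put in a fresh, uniformly random order, and each in turn receives $d$ from use $0$.

Spread half of the weight $\lambda$ uniformly over $k=0,\dots,nK$, and half uniformly over the multiples of $n$. Lemma 4.1 gives

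$$\sum_kE\varepsilon_k\le4nKL,\qquad\sum_{j=0}^KE\varepsilon_{jn}\le4KL.\tag{8}$$

Let $I$ be the use served at step $k$, and let $\Delta_k=\Theta_k^I-\Theta_{k-1}^I\ge0$. Since $\theta_k^I\le1/n$,

$$E_\xi\Delta_k\ge d-\varepsilon_k/n-b_{k-1}^I.$$

In the first $\lceil n/2\rceil$ steps of a round, $I$ is uniform on at least $n/2$ uses, given $\mathcal G_{k-1}$. For these steps (7) gives $Eb^I_{k-1}\le2E\varepsilon_{k-1}/n$. Summing over them and using (8),

$$E\sum_k\Delta_k\ge\tfrac12-12KL.\tag{9}$$

Terminal holdings never fall, so $\Delta_k$ is at most the increase of $\Theta^I$ over the whole round. That increase is at most $d$ plus the values of $|\Theta^I-\theta^I|$ at the two ends of the round. Also, $\Delta_k=0$ unless $\Theta$ changes at step $k$. Hence

$$E\sum_k\Delta_k\le dN+2\sum_{j=0}^KE|\Theta_{jn}-\theta_{jn}|.\tag{10}$$

To bound the last sum we use the refined Young inequality [10]

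$$(1-q)(\sqrt x-\sqrt y)^2\le(1-q)x+qy-x^{1-q}y^q.$$

It is the arithmetic-geometric mean inequality for $y$ and $\sqrt{xy}$ with weights $2q-1$ and $2-2q$. Together with (6) it gives

$$(1-q)E_\xi\sum_i\Big(\sqrt{\theta_k^i}-\sqrt{\Theta_k^i}\Big)^2\le1-(1-\varepsilon_k)^q\le\varepsilon_k.$$

By the Cauchy–Schwarz inequality, $E|\Theta_k-\theta_k|\le2\sqrt{E\varepsilon_k/(1-q)}$. Thus (8) bounds the right side of (10) by $\frac14+12K\sqrt{L/(1-q)}$. Comparing with (9) and using $L\le1$, we obtain $\frac14\le24K\sqrt{L/(1-q)}$. ∎

### 4.2. Intermediate uses

**PROPOSITION 4.2.** *If $\Phi>0$ and $K=\lceil\max\{\Phi,\,769^{1/(1-q)}N\}\rceil$, then $L>\Phi/(832K)$.*

*Proof:* We construct a plan that sends an amount of order $f_i$ through each $i\in\mathcal I$, while keeping little land in intermediate uses at any time.

Write $f=\sum_\gamma w_\gamma\mathbf 1_\gamma$ as a convex combination of chains in $\mathcal I$. Extend each chain $\gamma=\{i_1\prec\dots\prec i_l\}$ by a terminal use $i_{l+1}\succ i_l$.

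The allocation depends on a counter $k\in\{0,\dots,K\}$ and on *ages* $a_i\in[0,1/r_i]$, $i\in\mathcal I$. For each $\gamma$, a portion $w_\gamma$ of the environment is divided among $0,i_1,\dots,i_{l+1}$. The amount of this portion at $i_j$ or beyond is

$$\frac{w_\gamma}{2K}\Big(k-a_{i_j}+\sum_{h=j}^l\frac1{r_{i_h}}\Big),\qquad1\le j\le l+1,\tag{11}$$

where $a_{i_{l+1}}=0$. By (2) and $K\ge\Phi$, this is at most $w_\gamma$. For $j\le l$, the amount exactly at $i_j$ is

$$\frac{w_\gamma}{2K}\Big(\frac1{r_{i_j}}-a_{i_j}+a_{i_{j+1}}\Big)\ge0.\tag{12}$$

So we have defined an allocation. Moreover, (12) and (2) provide constants $s_i$ such that always $\theta^i\le s_i$ for $i\in\mathcal I$, and $\sum_{i\in\mathcal I}s_i\le\Phi/K$.

Start with $k=0$ and $a_i=1/r_i$. Each of $K$ rounds contributes two terms to the plan:

1. Raise $k$ by one and replace every $a_i$ by $\min\{a_i+1,1/r_i\}$. Call the resulting allocation $\theta^-$.
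2. Draw $I\in\mathcal I$ with probabilities $r_i$, independently of the past, and reset its age to zero. Call the resulting allocation $\theta^+$.

The amounts (11) never decrease, so these $2K$ allocations form a plan. Put $d_i=\Phi r_i/(2K)$, and let $a_I$ denote the age just before the reset. By (12),

$$\theta^{+,I}-\theta^{-,I}=\frac{f_Ia_I}{2K}=d_I\,r_Ia_I.$$

Apply Lemma 4.1 with equal weights, and suppose that $L\le\Phi/(832K)$. In a uniformly chosen round, $E\varepsilon^-\le2L$ and $E\varepsilon^+\le2L$. Call the round *good* if

$$s_I\le8d_I,\qquad r_Ia_I\ge\tfrac14,\qquad b^{-,I}\le d_I/16,\qquad\varepsilon^+\le\tfrac1{72}.$$

We bound the probability that each condition fails.

- Since $E[s_I/d_I]=(2K/\Phi)\sum s_i\le2$, the first fails with probability at most $1/4$.
- Given $I=i$, the second fails only if $i$ was also drawn $j$ rounds earlier for some $1\le j<1/(4r_i)$. This has probability at most $1/4$.
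- The draw $I$ is independent of $b^-$, so (7) gives $E[b^{-,I}/d_I]\le4KL/\Phi$. The third thus fails with probability at most $64KL/\Phi$.
- The fourth fails with probability at most $144L\le144KL/\Phi$.

The last two bounds sum to at most $1/4$. Hence a round is good with probability at least $1/4$.

Let $\Delta=\max\{\Theta^{+,I}-\Theta^{-,I},0\}$. In a good round, write $d=d_I$ and $x=\theta^{-,I}\le8d$. Then $E_\xi\Theta^{-,I}\le x+d/16$, and

$$(1-\varepsilon^+)\theta^{+,I}\ge\tfrac{71}{72}(x+d/4)\ge x+d/8.$$

Subadditivity of $z^q$, (6) and Jensen's inequality now give

$$E_\xi\Delta^q\ge(x+d/8)^q-(x+d/16)^q\ge\frac d{16}\,q\,(9d)^{q-1}\ge\frac{d^q}{96}.$$

Summing over rounds, $E\sum(\Delta/d_I)^q\ge K/384$.

On the other hand, (3) applied to $\Theta$ gives $\sum\Delta/d_I\le2K$ on every path. The expected number of nonzero terms is at most $N$. By Hölder's inequality,

$$K/384\le N^{1-q}(2K)^q.$$

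Thus $(K/N)^{1-q}\le768$, which contradicts the choice of $K$. ∎

Propositions 4.1 and 4.2 bound $L_N$ below by multiples of $\min\{1,n^2/N^2\}$ and $\min\{1,\Phi/N\}$, with constants that depend only on $R$. This completes the proof of Theorem 2.1.

## 5. THE CASE OF ONE ALTERNATIVE USE AND CONCLUSION

We return to the two uses of [12], where the constant can be identified. The proof is in Appendix B.

**THEOREM 5.1.** *If $\mathcal P=\{0,1\}$, then for every $R>0$*

$$\lim_{N\to\infty}N^2L_N=\frac{\pi^2R}{24}.$$

*The limit is the same if the constrained planner must choose at most $N$ conversion levels in advance, so that $\#\theta\le N$ on every path. It is also the same if the supremum defining $L_N$ is restricted to deterministic benefits.*

We have shown that, with perfect substitutes and constant relative risk aversion, the number of dates a planner needs can be bounded without knowing the law of the benefits. Up to factors depending on $R$, the order of the uses enters only through $n$ and $\Phi$.

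The upper bounds apply in particular to the log-linear diffusions of [12], with no land converted initially. The lower bounds use rapidly alternating benefits that depend on $N$, and we do not claim that a fixed diffusion attains them. We have also not determined whether Theorem 2.1 holds for every $\mathcal P$ when the limit $N$ is imposed on each path. Remark 3.1 and Theorem 5.1 settle this when $n\le\Phi$ and when there are two uses.

## APPENDIX A

### Proof of Lemma 4.1

A *node* $v$ consists of an index $k$ and an atom of $\mathcal G_k$ of positive probability. Give it the weight $\nu_v=\lambda_kP(v)$. These weights sum to one.

Plans assign allocations to nodes and form a compact set. The expected number of changes is lower semicontinuous on this set. Hence the random plans with at most $N$ expected changes form a convex, weakly compact set $\mathcal R$ of probability measures.

For each node choose a probability vector $w_v$ on $\{i:\theta_v^i>0\}$, and define

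$$Q(w,\Theta)=\sum_v\nu_v\sum_iw_v^i\,E_\xi(\Theta_v^i/\theta_v^i)^q.$$

We claim that $\max_{\mathcal R}Q(w,\cdot)\ge(1-L)^q$ for every $w$. We may assume $L<1$.

Measure time by $s=1-e^{-\beta t}\in[0,1)$, so that $\nu=P\otimes ds$. Divide $[0,1)$ into consecutive periods of lengths $\lambda_k$, and reveal $\mathcal G_k$ at the start of period $k$. Divide each period into $M$ equal cycles. At node $v$, divide each cycle in the proportions $w_v^i$, and let $X=e_i/\theta_v^i$ on part $i$.

The policy that follows $\theta$ consumes one at all times, so $V\ge1$. For large $M$, some policy $\Theta$ with $E\#\Theta\le N$ therefore has $W(\Theta)\ge1-L-1/M>0$. As $q\ge p$,

$$\int(\Theta\cdot X)^q\,d\nu\ge(1-L-1/M)^q.$$

Choose $j$ uniformly from $\{1,\dots,M\}$, and record $\Theta$ at the start of the $j$-th cycle of every period. This gives an element of $\mathcal R$. Its value of $Q$ differs from the last integral only through the cycles that contain a conversion date. These have expected total length at most $N/M$, and the integrands are bounded independently of $M$. Letting $M\to\infty$ proves the claim.

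The function $Q$ is affine and continuous in each argument, and both arguments range over compact convex sets. By the minimax theorem [14], a single $\Theta\in\mathcal R$ satisfies $\min_wQ(w,\Theta)\ge(1-L)^q$. Define $c_v\ge0$ by

$$c_v^q=\min_{i:\,\theta_v^i>0}E_\xi(\Theta^i_v/\theta^i_v)^q.$$

Then $\sum_v\nu_vc_v^q\ge(1-L)^q$, so $\sum_v\nu_vc_v\ge1-L$ by Jensen's inequality. Likewise $E_\xi\Theta_v^i\ge c_v\theta^i_v$, and summing over $i$ gives $c_v\le1$. Take $\varepsilon_k=1-c_v$ at node $v$. ∎

## APPENDIX B

### Proof of Theorem 5.1

Here $\theta$ denotes the converted fraction, and $X,Y$ denote the two benefits. For $\vartheta\in(0,1)$ and $g\in[0,1]$ let

$$D(\vartheta,g)=-\vartheta\,u\Big(\frac g\vartheta\Big)-(1-\vartheta)\,u\Big(\frac{1-g}{1-\vartheta}\Big).$$

This is convex in $g$, with minimum zero at $g=\vartheta$. Write $\vartheta=\sin^2\alpha$ and $g=\sin^2\alpha'$, with angles in $[0,\pi/2]$. Since $u''(1)=-R$, Taylor's formula gives

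$$D(\vartheta,g)=2R(\alpha-\alpha')^2(1+o(1))\quad\text{as }\alpha'\to\alpha,\tag{B.1}$$

uniformly for $\alpha$ in compact subsets of $(0,\pi/2)$.

The value of $D$ is unchanged if $-u(z)$ is replaced by $z-1-u(z)$. For $z\ge1/2$ the latter is at most $C(\sqrt z-1)^2$, where $C$ depends only on $R$. A chord of the unit circle is shorter than its arc, so

$$D(\vartheta,g)\le C(\alpha-\alpha')^2\quad\text{if }\ \frac g\vartheta\ge\frac12\ \text{ and }\ \frac{1-g}{1-\vartheta}\ge\frac12.\tag{B.2}$$

*Step 1: a static estimate.* We show that there are numbers $\eta_N\sim\pi^2R/(24N^2)$ with the following property. For every finitely supported probability $\mu$ on $(0,1)$, some $\Gamma\subset(0,1)$ with at most $N$ points satisfies

$$\int\min_{g\in\Gamma}D(\vartheta,g)\,d\mu(\vartheta)\le\eta_N.\tag{B.3}$$

Fix a small $\varepsilon>0$ and work with angles. Take the points in $(0,\pi/2)$ of a uniformly shifted lattice of mesh $h=\pi/(2(1-3\varepsilon)N)$. Add the points $k\varepsilon/N$ and $\pi/2-k\varepsilon/N$ for $1\le k\le\varepsilon N+1$. For large $N$ there are at most $N$ points in all.

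If $\alpha$ is within $\varepsilon^2$ of an endpoint, use the next added point towards the center. Then (B.2) gives $D\le C\varepsilon^2/N^2$. Otherwise use the nearest lattice point, whose mean squared distance from $\alpha$ is $h^2/12$. By (B.1), some shift makes the integral in (B.3) at most

$$C\varepsilon^2/N^2+(1+o(1))Rh^2/6,$$

uniformly in $\mu$. Since $\varepsilon$ is arbitrary, the assertion follows.

*Step 2: the upper bound.* Replacing $\theta_t$ by $(\lfloor K\theta_t\rfloor+1)/(K+2)$ preserves at least a fraction $K/(K+2)$ of both holdings. It therefore suffices to imitate a policy $\theta$ with finitely many values $\vartheta_1<\dots<\vartheta_J$ in $(0,1)$.

For a non-decreasing vector $g\in[0,1]^J$, let $\theta^g$ be the policy equal to $g_k$ when $\theta=\vartheta_k$. Put

$$Z=(1-\theta)X+\theta Y,\qquad s=\theta Y/Z,\qquad d\hat\nu=(Z/W(\theta))^p\,d\nu.$$

Then $\hat\nu$ is a probability measure. Let $a_k$ and $b_k$ be the $\hat\nu$-integrals of $1-s$ and $s$ over $\{\theta=\vartheta_k\}$. By concavity,

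$$\begin{aligned}u\Big(\frac{W(\theta^g)}{W(\theta)}\Big)&=\int u\Big((1-s)\frac{1-\theta^g}{1-\theta}+s\frac{\theta^g}{\theta}\Big)d\hat\nu\\&\ge\sum_k\Big[a_ku\Big(\frac{1-g_k}{1-\vartheta_k}\Big)+b_ku\Big(\frac{g_k}{\vartheta_k}\Big)\Big]=:F(g).\end{aligned}$$

We claim that, for large $N$, the supremum of $F$ over non-decreasing vectors with at most $N$ values is at least $-\eta_N$. The terms $u(\cdot)$ are bounded above uniformly in $g$. By mixing in a vanishing fraction of equal weights, we may therefore assume that all $a_k,b_k$ are positive.

Let $g^*$ maximize $F$ over all non-decreasing vectors. Since $u'(0+)=\infty$, its entries lie in $(0,1)$. Write $F(g^*)=u(\lambda)$. We have $\lambda\ge1$, because $F(\vartheta_1,\dots,\vartheta_J)=0$.

For each value $y$ of $g^*$ put

$$A_y=\sum_{g_k^*=y}a_k\Big(\frac{1-y}{1-\vartheta_k}\Big)^p,\qquad B_y=\sum_{g_k^*=y}b_k\Big(\frac y{\vartheta_k}\Big)^p.$$

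The block of entries equal to $y$ can be moved slightly in either direction, so optimality gives $A_y/(1-y)=B_y/y$. Also $\sum_y(A_y+B_y)=1+pF(g^*)=\lambda^p$. Let $\mu$ be the probability with masses $(A_y+B_y)/\lambda^p$.

Suppose that $g$ is obtained from $g^*$ by replacing each value $y$ by a value $T(y)$. The identity $u(xz)=u(x)+x^pu(z)$ gives

$$F(g)=u(\lambda)-\lambda^p\int D(y,T(y))\,d\mu(y).$$

Take $\Gamma$ from (B.3), and let $T(y)$ minimize $D(y,\cdot)$ on $\Gamma$. This map is non-decreasing, because for $z<z'$ the difference

$$D(y,z)-D(y,z')=y^R[u(z')-u(z)]-(1-y)^R[u(1-z)-u(1-z')]$$

is strictly increasing in $y$. For large $N$, define $c_N$ by $u(c_N)=-\eta_N$. Then

$$F(g)\ge u(\lambda)+\lambda^pu(c_N)=u(\lambda c_N)\ge-\eta_N,$$

which proves the claim. Hence $L_N\le1-c_N\le\eta_N$. The policies $\theta^g$ use at most $N$ levels fixed in advance.

*Step 3: the lower bound.* Fix a small $\varepsilon>0$. By (B.1) and convexity, there is $\tau>0$ such that

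$$D(\vartheta,g)\ge D_0(\vartheta,g):=2R(1-\varepsilon)\min\{(\alpha-\alpha')^2,\tau^2\}$$

for all $\alpha\in[\varepsilon,\pi/2-\varepsilon]$ and all $\alpha'$. Let $s_0=(\pi/2-2\varepsilon)/(2N+2)$, and take $N$ so large that $s_0\le\tau$.

If $\alpha$ is uniform on this interval, its distance from any set of $N+1$ points exceeds $s$ with probability at least $1-s/s_0$. Its squared distance, truncated at $\tau^2$, thus has mean at least $s_0^2/3$. This truncated function is Lipschitz in $\alpha$, uniformly in the set. A sufficiently fine discretization therefore gives points $\vartheta_1<\dots<\vartheta_J$ and probabilities $\mu_k$ such that

$$\sum_k\mu_k\min_{g\in\Gamma}D_0(\vartheta_k,g)\ge\tfrac23R(1-\varepsilon)^2s_0^2\quad\text{whenever }1\le|\Gamma|\le N+1.\tag{B.4}$$

Use the clock of Appendix A and the trivial filtration. Take periods of lengths $\mu_k$, each with $M$ equal cycles. In period $k$, let $(X,Y)=(1/(1-\vartheta_k),0)$ during a fraction $1-\vartheta_k$ of each cycle, and $(X,Y)=(0,1/\vartheta_k)$ during the rest. Holding $\vartheta_k$ in period $k$ shows that $V\ge1$.

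Every policy is now deterministic, so a constrained policy takes at most $N+1$ values. On a cycle of period $k$ where it is constant at $g$, its average utility is $-D(\vartheta_k,g)$. The other cycles have total length at most $N/M$, and utility is bounded above independently of $M$. Since $1-L_N\le V_N$, letting $M\to\infty$ and using (B.4) gives

$$u(1-L_N)\le-\tfrac23R(1-\varepsilon)^2s_0^2.$$

By Step 2, $L_N\to0$, so $u(1-L_N)\sim-L_N$. Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain $\liminf N^2L_N\ge\pi^2R/24$. ∎
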